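\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\ai}{\mathbf{a}_i}
\newcommand{\x}{\mathbf{x}}
\newcommand{\xo}{\mathbf{x}^*}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}

\title{A Short Convergence Proof for Alternating Phase Projected\\ Gradient Descent with Generative Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

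\begin{document}
\maketitle

\begin{abstract}
Alternating phase projected gradient descent (APPGD) recovers a signal in the range of a generative network from the magnitudes of linear measurements. Hyder, Shah, Hegde and Asif stated that, from a good initial point, it converges linearly with $O(kd\log n)$ Gaussian measurements. We give a short and complete proof. The discontinuous phase error is bounded by a convex function, after which a whole iteration is controlled by one random function that is convex in each of its two arguments. This function needs to be bounded only at the vertices of a polytope, and one application of Bernstein's inequality does so. The proof gives an explicit rate, an explicit radius and an explicit range of step sizes.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

In compressive phase retrieval, a signal $\xo\in\R^n$ is to be recovered from
\[
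y_i=|\ip{\ai}{\xo}|,\qquad i=1,\dots,m,
\]
where $m$ may be much smaller than $n$. The vectors $\ai$ are the rows of a matrix $\A$ with independent $\mathcal N(0,1/m)$ entries. The data do not distinguish $\xo$ from $-\xo$, so the error is measured by $\dist(\x,\xo)=\min\{\norm{\x-\xo},\norm{\x+\xo}\}$, with the Euclidean norm.

A generative prior is the assumption that $\xo$ lies in the range $\M=G(\R^k)$ of a network $G:\R^k\to\R^n$, where $n\ge2$. Here $G$ has $d$ layers. Each is an affine map with at most $n$ outputs, possibly followed by a coordinatewise ReLU. (The width bound is the usual convention behind the sample size $kd\log n$~\cite{bora,shah}. For width $W$, our proof gives $\log(W+1)$ in place of $\log n$.)

Hyder, Shah, Hegde and Asif~\cite{hyder} proposed APPGD for this problem. Their main theorem says that $m>Ckd\log n$ measurements make each iteration shrink the error by a constant factor, once the initial relative error is at most a constant $\delta_0$. They sketch a reduction to a bound on the error caused by wrongly estimated signs, and state that bound without proof. The difficulty lies in this bound. The error is discontinuous in the iterate and the iterate depends on $\A$, so the estimate must hold in all directions and at all small distances from $\xo$.

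\subsection{Our contributions}

We prove the theorem of~\cite{hyder} with contraction factor $2|1-\eta|+8\eta\delta_0$, where $\eta$ is the step size. No bound on the weights or biases is needed.

The simplification comes from bounding the sign error by a \emph{convex} function. Convexity reduces all distances from $\xo$ to a single distance, and it reduces all directions to finitely many with no approximation error to estimate. The linear part of the iteration is absorbed into the same function, so no separate restricted isometry estimate is required. We quote three textbook facts: the size of a net of the sphere, Bernstein's inequality, and the number of regions of a hyperplane arrangement.

The whole proof is in Section~\ref{sec:analysis}. Section~\ref{sec:examples} concerns the scope of the statement. It extends the result to all signals simultaneously. It also shows that three conditions left implicit in~\cite{hyder} cannot be dropped: $\delta_0$ cannot be an arbitrary number below $1$, the step size cannot be small, and the one of $\pm\xo$ being approached must belong to $\M$.

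\subsection{Prior work}

The closest result predates~\cite{hyder}. Soltanolkotabi~\cite{solt} analyzes the same iteration with $\eta=1$ for general constraint sets. He obtains radius $1/15$ and rate $2/3$, with a sample size given by a Gaussian width. Together with the count of linear pieces of a ReLU network due to Bora et al.~\cite{bora}, this already yields linear convergence of APPGD for $\eta=1$. Related guarantees cover sparse signals~\cite{jh17}, unions of subspaces~\cite{asif} and untrained networks~\cite{jh19}. The theorem of~\cite{hyder} reappears in~\cite{shah}. Liu, Ghosh and Scarlett~\cite{liu}, who study initialization, also read its $\delta_0$ as a small constant. Chen and Maleki~\cite{chen} give a recent general framework for such iterations under sparsity.

The proofs known to us estimate the linear part and the sign error separately, and treat the latter in one of two ways. The first replaces the indicator of a wrong sign by a Lipschitz ramp, estimates a Gaussian integral, and then controls the fluctuations of the resulting process~\cite{zhang,solt,jh17}. The second shows that few signs are wrong and that few rows cannot carry much energy; arguments of this kind appear in~\cite{wald,jeong}. Our majorant descends from the first approach. It is essentially a one-sided ramp that keeps its slope instead of bending back, which is what makes it convex.

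The treatment of the projection below is standard~\cite{oymak,solt}, and Lemma~\ref{lem:pieces} is the argument of~\cite{bora}. Passing to a fixed net is the usual way to bound a random bilinear form~\cite[Sec.~4.4]{versh}. What we add is the convex majorant, and the observation that it lets this argument cover the entire nonlinear step.

\section{Algorithm}

We recall APPGD from~\cite{hyder}. Given $\x_0\in\M$ and a step size $\eta>0$, it repeats the following three operations.

\subsection{Phase update}
The missing signs are estimated by $\p_t=\sign(\A\x_t)$. Any value in $[-1,1]$ may be used for $\sign(0)$.

\subsection{Gradient descent update}
With $\odot$ denoting the entrywise product, set
\[
\w_t=\x_t+\eta\A^T(\y\odot\p_t-\A\x_t).
\]

\subsection{Projection step}
The next iterate $\x_{t+1}$ is any point of $\M$ nearest to $\w_t$. One exists because $\M$ is closed (Lemma~\ref{lem:pieces}). As in Algorithm~1 of~\cite{hyder}, the projection is exact.

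\subsection{Analysis}\label{sec:analysis}

If all signs were correct, APPGD would be projected gradient descent for a linear system. The discrepancy is the phase error $\e_t=\y\odot\p_t-\A\xo$. The idea is to look twice as far from $\xo$ as the iterate is. A measurement that has changed sign between $\xo$ and $\x_t$ has gone past zero by at least $y_i$ when it reaches $2\x_t-\xo$, and the amount by which it has gone past zero is a convex function of the position.

\begin{theorem}\label{thm:main}
There are absolute constants $C,c>0$ with the following property. Fix $\xo\in\M$, and suppose that $\eta,\delta_0>0$ and $m$ satisfy
\[
\rho:=2|1-\eta|+8\eta\delta_0<1,\qquad m\ge C\delta_0^{-2}\,kd\log n .
\]
Then the following holds with probability at least $1-e^{-c\delta_0^2m}$. For every $\x_0\in\M$ such that $\dist(\x_0,\xo)\le\delta_0\norm{\xo}$ and the nearer of $\pm\xo$ to $\x_0$ lies in $\M$,
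\[
\dist(\x_{t+1},\xo)\le\rho\,\dist(\x_t,\xo)\qquad\text{for all }t\ge0 .
\]
\end{theorem}

The initial point may depend on $\A$. Every $\eta\in(1/2,3/2)$ is allowed for a suitable $\delta_0$. For $\eta=1$, any $\delta_0<1/8$ works. For $\eta=0.9$, the value used in the experiments of~\cite{hyder}, one can take $\delta_0=0.1$ and $\rho=0.92$.

\begin{proof}
If $\xo=0$, all iterates vanish. Otherwise rescale so that $\norm{\xo}=1$, and write $\delta=\delta_0$. Note that $\rho<1$ forces $\delta<1/8$. Since $\pm\xo$ give the same data, it suffices to treat initial points with $\norm{\x_0-\xo}\le\delta$, at the cost of doubling the failure probability.

Let $\sigma_i=\sign\ip{\ai}{\xo}$, which is $\pm1$ almost surely, and define
\begin{align}
\psi_i(\x)&=|\ip{\ai}{\x}|-\sigma_i\ip{\ai}{\x},\label{eq:psi}\\
Z(\bu,\bv)&=\ip{\bu}{\bv}-\ip{\A\bu}{\A\bv}
+\frac1\delta\sum_{i=1}^m|\ip{\ai}{\bu}|\,\psi_i(\xo+2\delta\bv).\label{eq:Z}
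\end{align}
Each $\psi_i$ is convex and nonnegative, and $\psi_i(\xo)=0$.

By Lemma~\ref{lem:pieces} below, there is a fixed family of at most $(n+1)^{3kd}$ subspaces, each of dimension at most $3k+3$, such that any three points of $\M$ lie in one of them. By Lemma~\ref{lem:Z} below, $Z(\bu,\bv)\le4\delta$ whenever $\bu,\bv$ are unit vectors in a common member of the family, except with probability
\[
2\,(n+1)^{3kd}\,36^{3k+3}\,e^{-c_1\delta^2m}\le\tfrac12e^{-c\delta^2m},
\]
where $c=c_1/2$ and $C$ is large enough. Assume that this bound on $Z$ holds.

Write $\x_t=\xo+r\bv$ and $\x_{t+1}=\xo+s\bu$ with $r,s\ge0$ and such unit vectors $\bu,\bv$. Suppose inductively that $r\le\delta$. The entries $e_i$ of $\e_t$ satisfy
\begin{equation}\label{eq:key}
|e_i|\le\psi_i(\xo+2r\bv)\le\frac r\delta\,\psi_i(\xo+2\delta\bv).
\end{equation}
Indeed, if $\sigma_i\ip{\ai}{\x_t}>0$, then $e_i=0$. Otherwise $\sigma_i\ip{\ai}{2\x_t-\xo}\le-y_i$, so $\psi_i(2\x_t-\xo)\ge2y_i\ge|e_i|$. This is the first inequality. The second follows from convexity and $\psi_i(\xo)=0$.

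The gradient step reads $\w_t-\xo=(1-\eta)r\bv+\eta\,[\,r(\bv-\A^T\A\bv)+\A^T\e_t\,]$. Expanding $\norm{\x_{t+1}-\w_t}^2\le\norm{\xo-\w_t}^2$ and then using \eqref{eq:key}, we get
\[
s^2\le2s\,\ip{\bu}{\w_t-\xo}\le2sr\,\bigl(|1-\eta|+\eta Z(\bu,\bv)\bigr)\le\rho\,sr .
\]
Hence $s\le\rho r\le\delta$, and the induction continues. Since $r,s<1$, they equal $\dist(\x_t,\xo)$ and $\dist(\x_{t+1},\xo)$.
\end{proof}

It remains to prove the two lemmas. They use the following facts.
\begin{itemize}
\item[(F1)] The unit sphere of $\R^D$ has an $\varepsilon$-net of at most $(1+2/\varepsilon)^D$ of its points \cite[Cor.~4.2.13]{versh}.
\item[(F2)] (Bernstein.) If $\E e^{|X|/K}\le2$ and $0\le\tau\le K$, then the average of $m$ independent copies of $X$ exceeds $\E X+\tau$ with probability at most $2e^{-c_0m\tau^2/K^2}$, where $c_0>0$ is absolute \cite[Sec.~2.8]{versh}.
\item[(F3)] Any $n$ hyperplanes cut $\R^k$ into at most $\sum_{j\le k}\binom nj\le(n+1)^k$ regions \cite[Sec.~6.1]{mat}.
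\end{itemize}

\begin{lemma}\label{lem:Z}
Fix a unit vector $\xo$, a number $0<\delta\le1$ and a subspace $V$ of dimension $D$, and define $Z$ by \eqref{eq:psi}--\eqref{eq:Z}. With probability at least $1-2\cdot36^De^{-c_1\delta^2m}$, we have $Z(\bu,\bv)\le4\delta$ for all $\bu,\bv$ in the unit ball of $V$. Here $c_1>0$ is absolute.
\end{lemma}

\begin{proof}
Take a $\frac25$-net of the unit sphere of $V$ with at most $6^D$ points, and scale it by $1.1$ to obtain a set $Q$. Every unit vector of $V$ has inner product at least $1.1\,(1-\frac12(\frac25)^2)>1$ with some point of $Q$. Hence the convex hull of $Q$ contains the unit ball of $V$. The function $Z$ is convex in $\bu$ for fixed $\bv$, and convex in $\bv$ for fixed $\bu$. So it is enough to bound $Z$ on $Q\times Q$.

Fix $\bu,\bv\in Q$ and put $\bb=\xo+2\delta\bv$. Then $Z(\bu,\bv)$ is the average of $m$ independent copies of
\[
X=\ip{\bu}{\bv}-\ip{\g}{\bu}\ip{\g}{\bv}
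+\frac{|\ip{\g}{\bu}|}{\delta}\Bigl[\,|\ip{\g}{\bb}|-\sign(\ip{\g}{\xo})\ip{\g}{\bb}\Bigr],
\]
where $\g$ is standard Gaussian. Only the three vectors $\xo,\bu,\bv$ are involved, so we may work in $\R^3$. There $\g=R\omega$, where $\E R^2=3$ and $\omega$ is uniform on the sphere and independent of $R$. Each coordinate of $\omega$ is uniform on $[-1,1]$. Thus $\E|\ip{\omega}{\bb}|=\norm{\bb}/2$ and, by symmetry about $\xo$, $\E[\sign(\ip{\omega}{\xo})\,\omega]=\xo/2$.

The first two terms of $X$ cancel in expectation, and the bracket is nonnegative. Using $|\ip{\g}{\bu}|\le R\norm{\bu}$ and then $2\norm{\bb}\le\norm{\bb}^2+1$, we obtain
\[
\E X\le\frac{3\norm{\bu}}{2\delta}\bigl(\norm{\bb}-\ip{\xo}{\bb}\bigr)
\le\frac{3\norm{\bu}}{4\delta}\norm{\bb-\xo}^2
=3\delta\norm{\bu}\norm{\bv}^2=3.993\,\delta .
\]
By the triangle inequality, the bracket is at most $4\delta|\ip{\g}{\bv}|$. Therefore $|X|\le1.21\,(1+5R^2)$, and (F2) applies with an absolute constant $K\ge1$ and $\tau=0.007\,\delta$. It shows that $Z(\bu,\bv)>4\delta$ has probability at most $2e^{-c_1\delta^2m}$. Summing over the at most $36^D$ pairs proves the lemma.
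\end{proof}

\begin{lemma}\label{lem:pieces}
The set $\M$ is closed and lies in a union of at most $(n+1)^{kd}$ subspaces of dimension at most $k+1$.
\end{lemma}

\begin{proof}
Suppose that the first $\ell$ layers compose to an affine map on a closed polyhedron $P\subseteq\R^k$. On $P$, the inputs to the ReLUs of the next layer are at most $n$ affine functions. By (F3), $P$ is a union of at most $(n+1)^k$ closed polyhedra on each of which none of these functions changes sign, so that the first $\ell+1$ layers compose to an affine map. Starting from $P=\R^k$, we find that $\M$ is a union of at most $(n+1)^{kd}$ affine images of closed polyhedra in $\R^k$. Each image is a closed polyhedron and spans a subspace of dimension at most $k+1$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Models and Examples}\label{sec:examples}

\paragraph{Signals that depend on the measurements.}
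One draw of $\A$ works for all $\xo\in\M$ at once, provided that in Theorem~\ref{thm:main} we take
\[
\rho=2|1-\eta|+80\eta\delta_0<1,\qquad m\ge C\delta_0^{-2}\,k\,\bigl(d\log n+\log(1/\delta_0)\bigr).
\]
To see this, put $\delta=2\delta_0$. In each subspace $V$ of the family used above, take a $\delta$-net of the unit sphere, and apply Lemma~\ref{lem:Z} with each net point in place of $\xo$. The union bound gains a factor of at most $(3/\delta)^{3k+3}$.

Now let $\xo,\x_t,\x_{t+1}\in V$, rescaled so that $\norm{\xo}=1$, and define $r\le\delta/2$, $s$, $\bu$, $\bv$ as before. Choose a net point $\q$ within $\delta$ of $\xo$, and let $\psi_i$ and $Z$ be the functions built from $\q$. If $e_i\ne0$, then $y_i\le r|\ip{\ai}{\bv}|$, and so
\[
\psi_i(\xo+\delta\bv)+\psi_i(\xo-\delta\bv)\ge2\delta|\ip{\ai}{\bv}|-2y_i\ge\delta|\ip{\ai}{\bv}|\ge\frac{\delta}{2r}|e_i| .
\]
Moreover, $\xo\pm\delta\bv=\q+2\delta\bv_\pm$ with $\bv_\pm$ in the unit ball of $V$. The bilinear part of $Z$ is odd in $\bu$, while the remaining part is even in $\bu$ and nonnegative. Each part is therefore at most $4\delta$ on the unit ball. It follows that
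\[
\ip{\bu}{r(\bv-\A^T\A\bv)+\A^T\e_t}\le4\delta r+2r(4\delta+4\delta)=40\delta_0r,
\]
and the projection inequality gives $s\le\rho r$ as before.

\paragraph{A generator with two rays.}
Let $\xo$ and $\q$ be unit vectors at an angle $\theta\in(0,\pi)$ with $\theta\neq\pi/2$, and let
\[
G(z)=\max(z,0)\,\xo+\max(-z,0)\,\q .
\]
Then $k=1$, $d=2$, and $\M$ consists of two rays. Start at $\x_0=|\cos\theta|\,\q$. Its error is $\sin\theta$, which is the smallest error on the ray through $\q$. If $\ip{\w_0}{\q-\xo}>0$, then $\x_1$ lies on that same ray, and the error does not decrease.

Integration in polar coordinates in the plane of $\xo$ and $\q$ gives
\[
\E\bigl[\,|\ip{\g}{\xo}|\sign(\ip{\g}{\q})\,\g\,\bigr]=\Bigl(1-\frac{2\theta}\pi\Bigr)\xo+\frac{2\sin\theta}\pi\,\q .
\]
Hence, with $\beta=\frac2\pi(\theta+\sin\theta)-1$,
\[
\E\ip{\w_0}{\q-\xo}=(1-\cos\theta)\bigl[(1-\eta)|\cos\theta|+\eta\beta\bigr].
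\]
The quantity $\ip{\w_0}{\q-\xo}$ is an average of $m$ independent variables whose common law depends on neither $m$ nor $n$. So whenever the bracket is positive, contraction fails with probability tending to $1$ as $m\to\infty$. This happens in the following three cases.
\begin{enumerate}
\item \emph{Large radius.} For $\theta=5\pi/12$ we have $\beta>0.44>\cos\theta$ and $\sin\theta<0.97$. Thus the theorem is false for $\delta_0\ge0.97$, whatever the step size.
\item \emph{Small step.} For $\theta<\pi/2$, the inequality $\cos\theta\ge1-2\theta/\pi$ gives $\cos\theta+\beta>0$. The bracket equals $(1-2\eta)\cos\theta+\eta(\cos\theta+\beta)$. Taking $\theta$ small shows that no $\delta_0>0$ works when $\eta\le1/2$.
\item \emph{Wrong sign.} For $\theta=\pi-\varphi$ with $0<\varphi<\pi/2$, the inequality $\varphi-\sin\varphi\le\varphi(1-\cos\varphi)$ gives $\beta\ge|\cos\theta|$. Taking $\varphi$ small shows that, for every $\eta$ and $\delta_0$, starting near $-\xo$ is not enough when $-\xo\notin\M$.
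\end{enumerate}
The statement in~\cite{hyder} must therefore be read with restrictions of the kind made explicit in Theorem~\ref{thm:main}. We have not tried to find the largest admissible radius, which for $\eta=1$ lies between $1/8$ and $0.97$.

\begin{thebibliography}{99}
\small
\bibitem{hyder} R.~Hyder, V.~Shah, C.~Hegde, and M.~S. Asif, ``Alternating phase projected gradient descent with generative priors for solving compressive phase retrieval,'' in \emph{Proc. ICASSP}, 2019. arXiv:1903.02707.

\bibitem{bora} A.~Bora, A.~Jalal, E.~Price, and A.~G. Dimakis, ``Compressed sensing using generative models,'' in \emph{Proc. ICML}, 2017.

\bibitem{shah} V.~Shah, R.~Hyder, M.~S. Asif, and C.~Hegde, ``Provably convergent algorithms for solving inverse problems using generative models,'' arXiv:2105.06371, 2021.

\bibitem{solt} M.~Soltanolkotabi, ``Structured signal recovery from quadratic measurements: Breaking sample complexity barriers via nonconvex optimization,'' \emph{IEEE Trans. Inform. Theory}, vol.~65, 2019. arXiv:1702.06175.

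\bibitem{jh17} G.~Jagatap and C.~Hegde, ``Fast, sample-efficient algorithms for structured phase retrieval,'' in \emph{Proc. NeurIPS}, 2017.

\bibitem{asif} M.~S. Asif and C.~Hegde, ``Phase retrieval for signals in union of subspaces,'' arXiv:1807.06222, 2018.

\bibitem{jh19} G.~Jagatap and C.~Hegde, ``Algorithmic guarantees for inverse imaging with untrained network priors,'' in \emph{Proc. NeurIPS}, 2019. arXiv:1906.08763.

\bibitem{liu} Z.~Liu, S.~Ghosh, and J.~Scarlett, ``Towards sample-optimal compressive phase retrieval with sparse and generative priors,'' in \emph{Proc. NeurIPS}, 2021. arXiv:2106.15358.

\bibitem{chen} J.~Chen and A.~Maleki, ``Instance optimal sparse recovery from nonlinear observations: A unified framework,'' arXiv:2609.02120, 2026.

\bibitem{zhang} H.~Zhang and Y.~Liang, ``Reshaped Wirtinger flow for solving quadratic system of equations,'' in \emph{Proc. NeurIPS}, 2016.

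\bibitem{wald} I.~Waldspurger, ``Phase retrieval with random Gaussian sensing vectors by alternating projections,'' \emph{IEEE Trans. Inform. Theory}, vol.~64, 2018. arXiv:1609.03088.

\bibitem{jeong} H.~Jeong and C.~S. G\"unt\"urk, ``Convergence of the randomized Kaczmarz method for phase retrieval,'' arXiv:1706.10291, 2017.

\bibitem{oymak} S.~Oymak, B.~Recht, and M.~Soltanolkotabi, ``Sharp time--data tradeoffs for linear inverse problems,'' \emph{IEEE Trans. Inform. Theory}, vol.~64, 2018.

\bibitem{versh} R.~Vershynin, \emph{High-Dimensional Probability}, 1st ed., Cambridge University Press, 2018.

\bibitem{mat} J.~Matou\v{s}ek, \emph{Lectures on Discrete Geometry}, Springer, 2002.
\end{thebibliography}

\end{document}
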